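# Near-Optimal Planning in Latent MABs is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In an episodic latent multi-armed bandit (LMAB), one of $M$ bandit instances is drawn at random and played for $H$ steps. Algorithms that learn near-optimal policies in this model finish by calling a planning oracle, whose known implementations take time exponential in $M$. We determine the complexity of this oracle. Even with Bernoulli rewards and an explicitly listed prior, estimating the optimal value to within $cH$ is PSPACE-complete, for an absolute constant $c>0$. With three reward values, approximating it within any constant factor is PSPACE-complete. Hence, unless PSPACE $=$ MA, good policies do not even have polynomial-size circuits, however much data and time are spent on finding them. We also show, unconditionally, that near-optimal finite-state controllers need $2^{\Omega(M)}$ states. The main idea is a way to impose an order of play in an environment that has no state.

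## 1 Introduction

In a Bayesian multi-armed bandit, an agent knows a prior over reward distributions and seeks the best balance between exploration and exploitation. When the arms are independent, the discounted problem is solved by the Gittins index [10], and the finite-horizon problem has constant-factor approximations [11]. In many applications the arms are correlated through a hidden type, such as the taste of a user or the condition of a patient. The optimal policy is then commonly regarded as intractable, and it is replaced by a heuristic or by a network trained on many episodes [7].

The Latent Multi-Armed Bandit (LMAB) is the simplest model of this situation: the prior is a list of $M$ contexts. Kwon, Efroni, Caramanis and Mannor [13] showed that a near-optimal history-dependent policy can be learned from $\mathrm{poly}(A)+\mathrm{poly}(M,H)^{\min(M,H)}$ episodes, where $A$ is the number of arms. Their algorithm and its successors for latent MDPs [14, 15] estimate a model and then plan in it. The planner cited in [13] runs in time exponential in $M$, so even a perfect estimate of the model does not make the problem tractable.

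### 1.1 Our Results and Contributions

We study the following question: *given the model, can a near-optimal policy be computed, or even represented, with resources polynomial in $M$, $A$ and $H$?*

There are reasons to expect LMABs to be much easier than general partially observable MDPs (POMDPs). Only $\log M$ bits are hidden, and they never change. Every arm is always available, and the posterior does not depend on the order of the pulls. With deterministic rewards the optimal policy is a tree with at most $M$ leaves, so the problem is in NP.

We show that, once rewards are noisy, LMABs are as hard as finite-horizon POMDPs. Below, $c>0$ denotes an absolute constant.

1. **Additive error (Theorem 3.7).** For Bernoulli rewards, estimating the optimal value $V^\star$ to within $cH$ is PSPACE-complete.
2. **Multiplicative error (Theorem 3.8).** For three reward values in $[0,1]$ and every $\epsilon>0$, it is PSPACE-hard to distinguish $V^\star\ge cH$ from $V^\star\le\epsilon H$. Thus the constant-factor guarantees for independent arms have no analogue for correlated arms, unless P $=$ PSPACE.
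3. **No succinct policies (Corollary 4.1).** Unless PSPACE $=$ MA, polynomial-size circuits cannot guarantee any constant fraction of $V^\star$. This limits trained networks regardless of how they are trained. NP-hardness does not imply such a limit.
4. **Exponential size (Theorem 4.2).** Unconditionally, $cH$-optimal finite-state controllers need $2^{\Omega(M)}$ states, even when $A,H=O(M)$.

The authors of [13] conjectured an exponential dependence on $M$ in the number of episodes. Our bounds concern computation and policy size, and make no claim about the number of episodes.

Hardness for PSPACE comes from games in which each move must be made *before* the next coin is seen. A bandit cannot enforce such a rule, because the agent can look at the coins first. We overcome this by making each coin slow. A coin is the occurrence of a rare reward during a long block of pulls, and each of these pulls also writes one symbol of an error-correcting encoding of the play so far. By the time the agent has learned much about the coin, it has written enough to determine its move. Changing the move then costs more than the coin is worth.

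### 1.2 Related Work

**POMDPs and latent MDPs.** Finite-horizon POMDPs are PSPACE-complete [17] and hard to approximate [16]. PSPACE-hardness is also known for restless bandits [18] and for MDPs with a static hidden context [2, 21]. These reductions use states to schedule the moves. An LMAB has a single state.

**Bandits and sequential testing.** Optimal decision trees are NP-hard [12]. Min-sum set cover, which is a bandit problem with deterministic rewards, is NP-hard to approximate within $4-\epsilon$ [8]. For noisy tests, [9] approximates the time needed to identify the context under a separation condition. Among problems with a free order of actions, stochastic packing is PSPACE-hard to solve exactly [5]; there the occupied capacity acts as a state. We know of no earlier PSPACE-hardness result, exact or approximate, for a stateless bandit with an explicit prior.

**Probabilistically checkable debates.** We use the characterization of PSPACE by Condon, Feigenbaum, Lund and Shor [4], and assignment testers [1, 6]. The device of re-encoding the history at every turn comes from [3]. Our amplification uses polynomial secret sharing [20]. The step from PSPACE-hardness to the absence of succinct policies follows [17]. The new ingredient is the simulation of a game with no imposed order, in Sections 3.2 and 3.3.

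## 2 Preliminaries

### 2.1 Problem Setup

**Definition 2.1 (LMAB [13]).** An LMAB has $A$ arms and $M$ contexts. Context $m$ has a weight $w_m$ and, for each arm $a$, a reward distribution $\mu_m(a,\cdot)$ on a finite set $\mathcal Z\subset[0,1]$. A hidden context is drawn from $w$ and stays fixed for $H$ steps. Each pull of $a$ returns an independent draw from $\mu_m(a,\cdot)$.

For a history-dependent policy $\pi$, let $V(\pi)$ be its expected total reward, and let $V^\star=\max_\pi V(\pi)$. The policy is $\epsilon$-optimal if $V(\pi)\ge V^\star-\epsilon$. In computational statements, the parameters are listed as rational numbers and $H$ is in unary.

**Proposition 2.2.** *$V^\star$ is computable in polynomial space. If rewards are deterministic in every context, then deciding whether $V^\star\ge v$ is in NP.*

### 2.2 Games against Nature

**Theorem 2.3 ([4]).** *For every language in PSPACE there are constants $q$ and $s_0<s_1$, and a polynomial-time verifier, with the following properties. A prover and a source of uniform random bits take turns writing a string of polynomial length. The verifier then uses logarithmically many random bits and reads at most $q$ bits of the string. Under the best prover, it accepts with probability at least $s_1$ on inputs in the language, and at most $s_0$ on other inputs.*

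A *game* consists of positive integers $n_1,\dots,n_J$, given in unary and with sum $n$, and a circuit computing a payoff
$$F(x_1,z_1,\dots,x_J,z_J)\in\{0,\dots,n\}$$
from $2J$ bits. We require that flipping $z_j$ changes $F$ by at most $n_j$. The $x_j$ are moves and the $z_j$ are fair coins. The value of the game is
$$\mathrm{val}=\max_{x_1}\mathbb E_{z_1}\cdots\max_{x_J}\mathbb E_{z_J}F .$$

**Corollary 2.4.** *There is $\epsilon_0>0$ such that, given a game and a number $v_0\in[\epsilon_0n,n]$, it is PSPACE-hard to distinguish $\mathrm{val}\ge v_0$ from $\mathrm{val}\le v_0-\epsilon_0n$.*

### 2.3 Assignment Testers

We state the following result in its standard 3CNF form.

**Theorem 2.5 ([6]).** *There are $\rho_0>0$ and a polynomial-time algorithm that turns a satisfiable circuit into a 3CNF formula on its input bits and some auxiliary bits. Every accepted input extends to a satisfying assignment. Every extension of an input at relative distance $\delta$ from the accepted inputs violates at least a $\rho_0\delta$ fraction of the clauses.*

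Let the variables $y_u$ take values in $\Sigma=\{0,1\}^s$. A *test* is a disjunction of conditions $y_u\in\Sigma'$ with $\Sigma'\subseteq\Sigma$. We need a version of Theorem 2.5 in which the input is a constant fraction of the variables and no variable carries much weight.

**Lemma 2.6.** *For every fixed $\Sigma$ there is $\rho\in(0,1/8]$ with the following property. From a circuit accepting a nonempty set $\mathcal R\subseteq\Sigma^N$, one can construct in polynomial time an integer $d$ and weighted tests on at most $4dN$ variables. The variables include $d$ copies of each of the $N$ input positions, and:*

1. *the tests that mention any one variable have total weight at most $1/16$;*
2. *every word of $\mathcal R$, written on the copies, extends to an assignment that passes all tests;*
3. *if an assignment violates tests of total weight $U$, then its $dN$ copies are within Hamming distance $U/\rho$ of the $d$-fold repetition of a word of $\mathcal R$.*

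## 3 Complexity of Planning in LMABs

We first reduce planning to a search problem in which each pull has unit cost. We then show how pulls can write symbols and toss coins, and use this to simulate a game. Proofs are in the appendices.

### 3.1 From Planning to Search

**Definition 3.1 (Search problem).** There are finitely many arms, a *null* context $0$, and contexts $m\ge1$ with masses $\omega_m>0$ of total $\bar\omega$. Context $m$ has a set $W_m$ of *winning* arms, with $W_0=\emptyset$. Under $\mathbb P_m$, each pull of arm $a$ independently gives a *ticket* with probability $p_m(a)\le p_{\max}$.

A *plan* $\psi$ is a randomized adaptive rule that observes only the tickets and stops after a bounded number of pulls. Its score is
$$\mathrm{Sc}(\psi)=\sum_{m\ge1}\omega_m\,\mathbb P_m(\psi\text{ pulls an arm of }W_m)-\mathbb E_0[\text{number of pulls}].$$

For $H\ge\bar\omega$ and $\theta\in(0,1]$, we define an LMAB $\mathcal B(H,\theta)$. Context $m\ge1$ has weight $\omega_m/H$, and the null context has the remaining weight. A winning arm pays $1$. Any other arm pays $\theta$ for a ticket and $0$ otherwise. One extra *safe* arm has Bernoulli$(1/2)$ rewards in every context. For $\theta=1$, all rewards are Bernoulli.

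A policy for $\mathcal B(H,\theta)$ *induces* a plan, which simulates the safe arm internally and treats all other arms as non-winning.

**Lemma 3.2.** *Suppose $\zeta:=\bar\omega/H+2\theta p_{\max}\le1$.*

1. *If $\pi$ induces $\psi$, then $2V(\pi)-H\le\max\{\mathrm{Sc}(\psi),0\}+\zeta\bar\omega$.*
2. *If a plan $\psi$ always makes exactly $T$ pulls, then $2V^\star-H\ge\mathrm{Sc}(\psi)-2\zeta T$.*

### 3.2 Writing Symbols and Tossing Coins

**Definition 3.3 (Template).** A template has $T$ variables with values in $\Sigma$, together with:

- disjoint *blocks* of variables $B_1,\dots,B_J$, where $B_j$ has size $q_j$ and a rate $p_j\in(0,1)$ with $p_jq_j\le1$;
- weighted tests;
- weighted *claims* $(u,j,\phi)$, where $u$ is a variable, $j$ indexes a block and $\phi:\Sigma\to\{0,1\}$.

The tests and claims that mention any one variable must have total weight at most $1/8$. The claims about block $j$ must have total weight at most $q_j/8$.

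Given an assignment $y$ and coins $\chi\in\{0,1\}^J$, the claim $(u,j,\phi)$ is *false* if $\phi(y_u)\ne\chi_j$. Let $\mathrm{Loss}(y,\chi)$ be the total weight of violated tests and false claims. Put $b_j=(1-p_j)^{q_j}$.

A template defines a search problem whose arms are the pairs $(u,\sigma)$ of a variable and a symbol. In the null context, $(u,\sigma)$ has ticket probability $p_j$ if $u\in B_j$, and $0$ if $u$ is in no block. The other contexts are as follows.

| One context for each | Mass | Winning arms | Ticket probabilities |
|---|---|---|---|
| variable $u$ | $2$ | all $(u,\sigma)$ | as in the null |
| test of weight $\omega$ | $\omega$ | $(u,\sigma)$ meeting one of its conditions | as in the null |
| claim $(u,j,\phi)$ of weight $\omega$ | $\omega$ | $(u,\sigma)$ with $\phi(\sigma)=1$ | as in the null |
| claim $(u,j,\phi)$ of weight $\omega$ | $2b_j\omega$ | $(u,\sigma)$ with $\phi(\sigma)=0$ | $0$ on $B_j$, otherwise as in the null |

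The total weight of tests and claims is at most $T/8$, so $\bar\omega\le3T$.

We describe a run in the null context by *tapes*. Block $j$ has an infinite sequence of independent Bernoulli$(p_j)$ entries, and the $t$-th pull in the block reads entry $t$. We define:

- the coin $\chi_j$, which is $1$ if the first $q_j$ entries of tape $j$ contain a ticket, so that $\mathbb P_0(\chi_j=0)=b_j$;
- the number $\nu_u$ of pulls on variable $u$, and the *waste* $X=\sum_u|\nu_u-1|$;
- the symbol $y_u$ of the first pull on $u$, or a fixed symbol if $\nu_u=0$.

A plan is *tidy* if it always pulls each variable exactly once.

**Lemma 3.4.** *Let $S_0=T+\sum_{\rm tests}\omega+\sum_{\rm claims}(1+b_j)\omega$. Every plan satisfies*
$$\mathrm{Sc}(\psi)\le S_0-\mathbb E_0\big[X/2+\mathrm{Loss}(y,\chi)\big],$$
*with equality for tidy plans.*

Thus a good plan writes each variable once, passes the tests and reports the coins truthfully. Nothing so far constrains the order in which it does so.

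### 3.3 Enforcing the Order of Play

Fix a game obtained by Corollary 2.4 from a quantified Boolean formula of length $I$. Let $\gamma\le\epsilon_0/8$ be a fixed power of $1/2$.

**Step 1: The code.** Identify $\Sigma$ with a fixed field of characteristic two and size at least $8/\gamma$. Let $\mathbb K$ be an extension of polynomial size, with $|\mathbb K|\ge\max\{16J/\gamma,I\}$. View a string $h$ of at most $2J$ bits as the coefficients of a polynomial, and put
$$\mathrm{Enc}(h)=\big(\mathrm{Tr}_{\mathbb K/\Sigma}(\beta\,h(\alpha))\big)_{\alpha,\beta\in\mathbb K}\in\Sigma^\ell,\qquad \ell=|\mathbb K|^2 .$$
The codewords of two distinct strings of equal length agree on at most a fraction $2J/|\mathbb K|+1/|\Sigma|\le\gamma/4$ of the positions.

**Step 2: The record.** For a play $(x,z)$, let $h_j=(x_1,z_1,\dots,x_j)$ be the history just before coin $j$. The *record* of the play has three parts, each of length $\ell n$:

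1. for each $j$, the word $\mathrm{Enc}(h_j)$ repeated $n_j$ times;
2. for each $j$, the symbol $z_j$ repeated $\ell n_j$ times;
3. $\ell F(x,z)$ ones, followed by zeros.

Records can be recognized in polynomial time: recover $h_J$ by linear algebra, read $z_J$, and recompute the record.

**Step 3: The template.** Apply Lemma 2.6 to the set of records, and keep its tests. Put $\Lambda=d\ell$ and $Q=\Lambda n$. The number of variables satisfies $3Q\le T\le12Q$. We use the copies of the three parts as follows.

1. The $q_j=\Lambda n_j$ copies that encode $h_j$ form the block $B_j$. We choose a rational $p_j\le1/q_j$ with $|b_j-1/2|\le\gamma$ by bisection.
2. Each of the $q_j$ copies of $z_j$ gets a claim about block $j$, of weight $\rho/2$, with $\phi(\sigma)=\mathbf 1\{\sigma=1\}$.
3. Each of the $Q$ copies in the third part gets the test $y_u=1$, of weight $\eta=\gamma\rho/8$.

The weight conditions of Definition 3.3 hold because $\eta\le\rho/2\le1/16$.

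Now run any plan in the null context. Let $(x,z)$ be a play whose repeated record is nearest to $y$ on the copies, and let $D$ be the distance. Write $X_j$ and $D_j$ for the contributions of $B_j$ to $X$ and $D$.

The play $(x,z)$ is determined only at the end of the run, so we also decode each block early. Let $t_j=\gamma q_j$, which is an integer. When $B_j$ receives its $t_j$-th pull, let $\hat h_j$ be a history whose repeated codeword agrees with the most distinct arms pulled so far in $B_j$. If this never happens, let $\hat h_j$ be a fixed history. Ties are broken by a fixed rule.

**Lemma 3.5 (Commitment).** *If $\hat h_j\ne h_j$, then $X_j+D_j\ge\gamma q_j/4$.*

The coin $\chi_j$ is almost independent of $\hat h_j$. Departing from $\hat h_j$ costs the plan a fixed multiple of $q_j$, while the coin is worth at most $\eta q_j$. This gives the central step of the reduction.

**Proposition 3.6.** *There is $\kappa\in(0,1)$ with the following property. From a quantified Boolean formula of length $I$, one can compute in polynomial time a search problem, an integer $T\ge I$ and a number $S\in[0,2T]$, with $\bar\omega\le3T$ and $p_{\max}\le1/I$, such that:*

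1. *if the formula is true, some plan that always makes exactly $T$ pulls has score at least $S$;*
2. *if the formula is false, every plan has score at most $S-\kappa T$.*

### 3.4 Main Result

Combining Proposition 3.6 with Lemma 3.2 gives our first theorem.

**Theorem 3.7.** *There is $c>0$ for which the following promise problem is PSPACE-complete: given an LMAB with Bernoulli rewards and a number $v$, decide whether $V^\star\ge v$ or $V^\star\le v-cH$.*

To amplify the gap, we take $k$ independent copies of the search problem. A win in one copy pays almost nothing, but reveals one share of a secret. The secret is the name of the only valuable arm.

**Theorem 3.8.** *There is $c>0$ such that, for every $\epsilon>0$, distinguishing $V^\star\ge cH$ from $V^\star\le\epsilon H$ is PSPACE-hard for LMABs with three reward values in $[0,1]$. Unless PSPACE is contained in quasi-polynomial time, no polynomial-time algorithm approximates $V^\star$ within a factor $2^{\log^{1-\epsilon}M}$.*

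## 4 Size of Near-Optimal Policies

A planner or learner may be allowed a long offline phase, provided that its output is cheap to run. A *policy circuit* maps the history and some random bits to an arm. This covers recurrent networks and transformers of polynomial size and precision.

**Corollary 4.1.** *Suppose that either of the following holds, with circuits of size polynomial in the description of the LMAB.*

1. *Every Bernoulli LMAB has a $(cH/2)$-optimal policy circuit, where $c$ is the constant of Theorem 3.7.*
2. *For some fixed $\delta>0$, every LMAB with three reward values has a policy circuit of value at least $\delta V^\star$.*

*Then PSPACE $=$ MA, and the polynomial hierarchy collapses. If such circuits can be learned from episodes in polynomial time, then PSPACE $=$ BPP.*

For a more restricted representation we need no assumption. A *finite-state controller* draws its arm from a distribution that depends only on its state. It draws its next state from a distribution that depends on the state, the arm and the reward.

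**Theorem 4.2.** *There is $c>0$ such that, for infinitely many $M$, there is an LMAB with $M$ contexts, $A,H=O(M)$ and three reward values, in which every $cH$-optimal finite-state controller has at least $2^{cM}$ states.*

The $\alpha$-vectors of finite-horizon point-based value iteration [19] are the values of the states of such a controller. The running time quoted for this planner in [13] has an exponent of order $M\log(H/\epsilon)$. Theorem 4.2 shows that no planner that outputs a controller can improve this exponent by more than a logarithmic factor.

## 5 Conclusion and Future Work

We showed that a stateless bandit with $\log M$ hidden bits can simulate polynomial-space computation, and that the simulation survives constant-factor approximation. We close with the limitations of these results.

**The size of the gap.** Our constants are small. We do not know whether it is PSPACE-hard to distinguish $(1-\epsilon)H$ from $\epsilon H$. Our commitment argument fails if the agent can afford to write everything twice.

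**Bernoulli and Gaussian rewards.** For Bernoulli rewards we exclude an approximation scheme, but not every constant factor. Gaussian rewards would need a replacement for winning arms.

**Independent arms.** Our contexts couple many arms, so the reduction says nothing about product priors.

## References

[1] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.

[2] I. Chadès, J. Carwardine, T. Martin, S. Nicol, R. Sabbadin, O. Buffet. MOMDPs: a solution for modelling adaptive management problems. *AAAI*, 2012.

[3] A. Condon, J. Feigenbaum, C. Lund, P. Shor. Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions. *Chicago J. Theoret. Comput. Sci.*, 1995.

[4] A. Condon, J. Feigenbaum, C. Lund, P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 1997.

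[5] B. Dean, M. Goemans, J. Vondrák. Adaptivity and approximation for stochastic packing problems. *SODA*, 2005.

[6] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[7] Y. Duan, J. Schulman, X. Chen, P. Bartlett, I. Sutskever, P. Abbeel. RL²: fast reinforcement learning via slow reinforcement learning. arXiv:1611.02779.

[8] U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.

[9] K. Gan, S. Jia, A. Li. Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*, 2021.

[10] J. Gittins. Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. B*, 1979.

[11] S. Guha, K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

[12] L. Hyafil, R. Rivest. Constructing optimal binary decision trees is NP-complete. *Inform. Process. Lett.*, 1976.

[13] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Tractable optimality in episodic latent MABs. *NeurIPS*, 2022.

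[14] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Reward-mixing MDPs with a few latent contexts are learnable. arXiv:2210.02594.

[15] J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389.

[16] C. Lusena, J. Goldsmith, M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 2001.

[17] C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.

[18] C. Papadimitriou, J. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.*, 1999.

[19] J. Pineau, G. Gordon, S. Thrun. Anytime point-based approximations for large POMDPs. *JAIR*, 2006.

[20] A. Shamir. How to share a secret. *Comm. ACM*, 1979.

[21] L. Steimle, D. Kaufman, B. Denton. Multi-model Markov decision processes. *Optimization Online*, 2018.

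## Appendix A. Proofs for Section 2

### A.1 Proof of Proposition 2.2

For a nonnegative vector $w$, let $G_0(w)=0$ and
$$G_t(w)=\max_a\sum_{r\in\mathcal Z}\Big(r\,\|w^{a,r}\|_1+G_{t-1}(w^{a,r})\Big),\qquad w^{a,r}_m=w_m\mu_m(a,r).$$
Then $V^\star=G_H(w)$. All numbers in this recursion have a common denominator of polynomial length, so depth-first evaluation uses polynomial space.

With deterministic rewards, a deterministic policy has at most $M$ trajectories. Their tree is a certificate whose value is computable in polynomial time. ∎

### A.2 Proof of Corollary 2.4

Apply Theorem 2.3 to the language of true quantified Boolean formulas. Insert unread bits so that moves and coins alternate bit by bit, for $J$ rounds. Pad the verifier's randomness so that it has $R\ge J$ random strings, with $R$ polynomial.

Let $F$ count the random strings on which the verifier accepts. Let $n_j-1$ count those on which it can read $z_j$. For a fixed random string, at most $2^q$ positions can be read, so $\sum_jn_j\le(1+2^q)R$. Increase $n_1$ until equality holds. Take $v_0=s_1R$ and $\epsilon_0=(s_1-s_0)/(1+2^q)$. ∎

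### A.3 Proof of Lemma 2.6

Apply Theorem 2.5 to the $sN$ input bits, and let $d$ be the number of clauses. Regard each auxiliary bit as the first bit of a $\Sigma$-valued variable, so that clauses become tests. Repeat each clause $N$ times, with weight $1$. An input at Hamming distance $e$ from $\mathcal R$ now violates at least $\rho_0de/s$ clauses.

Give each literal its own copy of its variable. Add $d$ further copies of each input position; these are the copies in the statement. There are at most $4dN$ variables. If an original variable has $g$ copies in all, add the test
$$(y_u\ne\sigma)\vee(y_{u'}=\sigma)$$
with weight $1/g$, for every ordered pair $u,u'$ of these copies and every $\sigma\in\Sigma$. Item 2 is immediate.

Suppose that $t$ of the $g$ copies differ from their plurality value. Then every copy disagrees with at least $t$ others, so the new tests lose weight at least $t$.

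Now take an assignment that violates weight $U$, and replace every value by the plurality value. This changes at most $U$ variables. Each of them occurs in at most one clause and is paid for by the new tests, so the result violates at most $U$ clauses. The original copies are therefore within distance $U+sU/\rho_0$ of a repeated word of $\mathcal R$.

Each variable carries weight at most $1+2|\Sigma|$. Dividing all weights by $16(1+2|\Sigma|)$ gives items 1 and 3. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 3.2

Put $\alpha=\bar\omega/H$ and $\beta=\theta p_{\max}\le1/2$. Write $\mathrm{Sc}(\psi)=G-C$, where $G\le\bar\omega$ is the first term of the score. Then $2V(\pi)-H$ is the expected sum, over all pulls, of twice the mean reward minus one. A winning pull contributes $1$ and a safe pull contributes $0$. Any other pull contributes between $-1$ and $-(1-2\beta)$.

*Item 1.* Until the first winning pull, $\pi$ and $\psi$ have the same law. Hence the contexts $m\ge1$ contribute at most $G$. The null context contributes at most $-(1-\alpha)(1-2\beta)C\le-(1-\zeta)C$. Therefore
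$$2V(\pi)-H\le(1-\zeta)\,\mathrm{Sc}(\psi)+\zeta G .$$

*Item 2.* Follow $\psi$, but repeat each arm for as long as it pays $1$, and pass only its first outcome to $\psi$. When $\psi$ stops, play the safe arm.

Ignore the horizon for the moment. Let $E$ be the event that a winning arm is pulled, and let $\tau$ count the pulls that are neither winning nor safe. In every context, $\mathbb E\tau\le T/(1-\beta)\le(1+2\beta)T\le2T$. The first $H$ pulls contribute at least $(H-\tau)\mathbf 1_E-\tau$. Since $E$ occurs only outside the null context,
$$2V^\star-H\ge G-2\alpha T-(1+2\beta)T\ge\mathrm{Sc}(\psi)-2\zeta T. \qquad ∎$$

### B.2 Proof of Lemma 3.4

We bound every term of the score by an expectation over the null run.

**Variables.** The variable contexts and the cost of the pulls together contribute the expectation of
$$\sum_u\big(2\cdot\mathbf 1\{\nu_u\ge1\}-\nu_u\big)=T-X .$$

**Tests.** If a winning arm of a test is pulled, then either $y$ passes the test, or the test mentions a variable with $\nu_u\ge2$.

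**Claims.** Fix a claim $(u,j,\phi)$ of weight $\omega$. For $i\in\{0,1\}$, let $E_i$ be the event that the null run pulls an arm $(u,\sigma)$ with $\phi(\sigma)=i$.

Rerun the plan with the same internal randomness and the same other tapes, but with no tickets on tape $j$. Let $E'$ be the event that this run pulls an arm $(u,\sigma)$ with $\phi(\sigma)=0$. The two contexts of the claim contribute $\omega\mathbb P_0(E_1)+2b_j\omega\mathbb P_0(E')$.

The event $E'$ is independent of tape $j$. When $\chi_j=0$, the two runs coincide unless the null run reads a ticket beyond entry $q_j$. It reads at most $X_j=\sum_{u'\in B_j}|\nu_{u'}-1|$ such entries, and each is read before its value is known. Hence
$$b_j\mathbb P_0(E')=\mathbb P_0(E',\chi_j=0)\le\mathbb P_0(E_0,\chi_j=0)+p_j\mathbb E_0X_j .$$
By checking cases,
$$\mathbf 1_{E_1}+2\cdot\mathbf 1\{E_0,\chi_j=0\}\le1+\mathbf 1\{\chi_j=0\}-\mathbf 1\{\phi(y_u)\ne\chi_j\}+2\cdot\mathbf 1\{\nu_u\ge2\}.$$
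So the claim contributes at most
$$\omega\Big(1+b_j-\mathbb P_0(\text{the claim is false})+2\mathbb P_0(\nu_u\ge2)+2p_j\mathbb E_0X_j\Big).$$

**Summing.** Each variable carries weight at most $1/8$, so the terms with $\nu_u\ge2$ total at most $\mathbb E_0X/4$. The terms with $p_j$ total at most $\sum_j2(q_j/8)p_j\mathbb E_0X_j\le\mathbb E_0X/4$. This proves the inequality. For a tidy plan, $X=0$ and every step is an equality. ∎

### B.3 Proof of Lemma 3.5

Suppose $X_j+D_j<t_j/4$. The block receives at least $q_j-X_j\ge t_j$ pulls. Among the first $t_j$ of them, at most $X_j$ repeat a variable, and at most $D_j$ are first pulls that disagree with the record. So more than $3t_j/4$ are pulls of distinct variables that agree with the codeword of $h_j$.

Any other codeword agrees with at most $\gamma q_j/4=t_j/4$ of these pulls, and there are fewer than $t_j/4$ other pulls. Hence $\hat h_j=h_j$. ∎

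### B.4 Proof of Proposition 3.6

Let $v(\cdot)$ be the value of the game after a given history. The same continuation strategy can be used after either value of coin $j$, so
$$|v(h_j,1)-v(h_j,0)|\le n_j .$$
Also, $v(h_j)$ is the average of these two values. A move never increases $v$, so every play satisfies
$$F(x,z)\le\mathrm{val}+\sum_j\big(v(h_j,z_j)-v(h_j)\big), \tag{1}$$
with equality if all moves are optimal. Put $S_1=S_0-\eta Q$.

**Step 1: A good plan.** For $j=1,\dots,J$, choose an optimal move $x_j$, write the repeated codeword of $h_j$ on $B_j$, and set $z_j=\chi_j$. Then write the rest of the record and the auxiliary variables of Lemma 2.6.

This plan is tidy, and its loss is $\eta(Q-\Lambda F)$. The coins are independent and $|b_j-1/2|\le\gamma$, so (1) gives $\mathbb E_0F\ge\mathrm{val}-\gamma n$. By Lemma 3.4,
$$\mathrm{Sc}\ge S_1+\eta\Lambda(\mathrm{val}-\gamma n). \tag{2}$$

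**Step 2: The loss of an arbitrary plan.** Let $(x,z)$ and $D$ be as in Section 3.3, and put $Y=\sum_jq_j\mathbf 1\{z_j\ne\chi_j\}$.

The tests of Lemma 2.6 lose at least $\rho D$. If the copies were exactly the repeated record, the claims and the tests of the third part would lose $\rho Y/2+\eta(Q-\Lambda F(x,z))$. Each of the $D$ differences reduces this by at most $\rho/2$. Hence
$$X/2+\mathrm{Loss}(y,\chi)\ge\frac\rho2(X+D+Y)+\eta\big(Q-\Lambda F(x,z)\big). \tag{3}$$

**Step 3: The coins are almost fair given the early decodings.** Let $\xi_j=v(\hat h_j,\chi_j)-v(\hat h_j)$. The history $\hat h_j$ depends only on the plan's randomness, the other tapes and the first $t_j$ entries of tape $j$. This holds however the plan interleaves the blocks.

Let $\chi_j'$ be the coin obtained after replacing those $t_j$ entries by fresh ones. It is independent of $\hat h_j$ and equals $0$ with probability $b_j$. It differs from $\chi_j$ with probability at most $2t_jp_j\le2\gamma$. Therefore
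$$\mathbb E_0\xi_j\le\big(|b_j-1/2|+2\gamma\big)n_j\le3\gamma n_j. \tag{4}$$

**Step 4: Deviations do not pay.** Call round $j$ *bad* if $\hat h_j\ne h_j$ or $z_j\ne\chi_j$. The $j$-th summand in (1) equals $\xi_j$ if the round is not bad, and it always differs from $\xi_j$ by at most $n_j$. By Lemma 3.5,
$$\Lambda\sum_{j\text{ bad}}n_j=\sum_{j\text{ bad}}q_j\le\frac4\gamma(X+D+Y).$$
Since $4\eta/\gamma=\rho/2$, inequality (1) gives
$$\eta\Lambda F(x,z)\le\eta\Lambda\Big(\mathrm{val}+\sum_j\xi_j\Big)+\frac\rho2(X+D+Y).$$
Substitute this in (3), and apply (4) and Lemma 3.4. Every plan then satisfies
$$\mathrm{Sc}\le S_1+\eta\Lambda(\mathrm{val}+3\gamma n). \tag{5}$$

**Step 5: The gap.** Put $S=S_1+\eta\Lambda(v_0-\gamma n)$, so that $0\le S_1\le S\le S_0\le2T$. For a true formula, (2) gives item 1. For a false formula, (5) bounds every score by
$$S-\eta Q(\epsilon_0-4\gamma)\le S-\eta\epsilon_0T/24 .$$
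Take $\kappa=\eta\epsilon_0/24$. Finally, $T\ge q_j\ge\ell\ge I$, so $p_{\max}\le1/I$. ∎

### B.5 Proof of Theorem 3.7

Membership in PSPACE is Proposition 2.2. For hardness, apply Proposition 3.6, padding the formula so that $I\ge100/\kappa$. Use $\mathcal B(H,1)$ with $H=\lceil100/\kappa\rceil T$. Then $\zeta\le\kappa/20$.

If the formula is true, Lemma 3.2 gives $2V^\star-H\ge S-0.1\kappa T$. If it is false, then $S-\kappa T\ge0$, because the empty plan has score $0$. Lemma 3.2 then gives $2V^\star-H\le S-0.85\kappa T$.

The two bounds on $V^\star$ are computable and differ by at least $\kappa T/4$, which is a fixed multiple of $H$. ∎

### B.6 Proof of Theorem 3.8

Apply Proposition 3.6 with $I$ large, and put
$$K=\lceil100/\kappa\rceil T,\qquad \alpha=T/K,\qquad \delta=\kappa\alpha/10,\qquad s=(S+T)/K .$$
Here $\alpha\le1/100$ and $\delta$ are absolute constants, and $\alpha\le s\le3\alpha$. Give context $m\ge1$ probability $\omega_m/K$, and give the null context the rest. Let $k$ be a large integer, at most polylogarithmic in $I$.

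**Construction.** Let $H=\lfloor k(\alpha+2\delta)K\rfloor=\lfloor kT(1+\kappa/5)\rfloor$ and $\theta=2^{-k}$. Let $\mathbb F$ be a field of size $2^b\in(H,2H]$, with distinct elements $e_1,\dots,e_k$.

A context of the LMAB consists of $k$ independent contexts $m_1,\dots,m_k$ and an independent uniform polynomial $f$ over $\mathbb F$ of degree less than $\lceil(s-\delta)k\rceil$. For each copy $i$ and each arm $a$ of the search problem, there are the following arms.

- The arm $(i,a)$ pays $\theta$ if $a\in W_{m_i}$. Otherwise it pays $\theta$ with probability $p_{m_i}(a)$.
- The arm $(i,a,0)$ pays $\theta$ if $a\in W_{m_i}$.
- For $1\le t\le b$, the arm $(i,a,t)$ pays $\theta$ if $a\in W_{m_i}$ and bit $t$ of $f(e_i)$ is $1$.

There is also one *prize* arm for each possible polynomial, and the prize arm of $f$ pays $1$. All other rewards are $0$. The LMAB can be written in time $I^{O(k)}$.

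We call copy $i$ *open* once an arm $(i,a)$ or $(i,a,t)$ with $a\in W_{m_i}$ has been pulled.

**True formulas.** Run the plan of Proposition 3.6 in each copy. Whenever $(i,a)$ pays, pull $(i,a,0)$ to tell a win from a ticket. After a win, read $f(e_i)$ and move to the next copy.

The copies open independently, each with probability at least $s$. For large $k$, with probability at least $3/4$, at least $(s-\delta)k$ of them open, and this determines $f$. By Markov's inequality, with probability at least $3/4$ there are at most $4p_{\max}kT$ tickets. In that case, for large $I$, the number of pulls is at most
$$kT+4p_{\max}kT+k(b+1)\le kT(1+0.08\kappa).$$
At least $\kappa kT/10$ steps then remain for the prize arm. Hence $V^\star\ge\kappa kT/20\ge\kappa H/40$.

**False formulas: one copy.** Consider an agent that plays a single copy for a bounded number of pulls. It sees tickets, is told when the copy opens, and stops at that time or earlier. Let $\tau$ be its number of pulls, and put $R=\mathbf 1\{\text{open}\}-\tau/K$. Counting only the pulls in the null context, as in Appendix B.1, gives
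$$\mathbb ER\le\frac{S-\kappa T+\bar\omega^2/K}{K}\le s-\alpha-9\delta .$$

Let $L=\lceil1/\delta\rceil$. For $l=1,\dots,L$, let $R_l$ be the value of $R$ when the agent is stopped after at most $lK$ pulls. Then
$$\max\{R,-L\}\le R_l+\mathbf 1\{lK<\tau\le(l+1)K\}.$$
The bound on $\mathbb ER$ also applies to each $R_l$. Averaging over $l$ gives $\mathbb E\max\{R,-L\}\le s-\alpha-8\delta$. By Hoeffding's lemma, there is an absolute constant $\lambda>0$ such that every such agent satisfies
$$\mathbb Ee^{\lambda R}\le e^{\lambda(s-\alpha-7\delta)}. \tag{6}$$

**False formulas: all copies.** Run any policy in a modified environment where all prize arms pay $0$. This run agrees with the true one until the correct prize arm is pulled.

To bound the number of open copies, we may give the agent extra information. We reveal $f$ at the start, and we reveal $m_i$ when copy $i$ opens. We also let each pull of $(i,a,t)$ in an unopened copy show a ticket draw for $a$. The agent then simply interleaves $k$ independent single-copy problems.

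Let $R^{(i)}$ be the current value of $R$ in copy $i$, frozen when the copy opens. Let $\Phi_i$ be the supremum of the conditional expectation of $e^{\lambda R}$ over all bounded single-copy continuations. Stopping is one such continuation, so $\Phi_i\ge e^{\lambda R^{(i)}}$.

The contexts remain independent given the history. A pull in copy $i$ changes only $\Phi_i$, and does not increase it in conditional expectation. Thus $\prod_i\Phi_i$ is a supermartingale, and (6) gives
$$\mathbb E\exp\Big(\lambda\sum_iR^{(i)}\Big)\le e^{\lambda k(s-\alpha-7\delta)} .$$
If at least $(s-2\delta)k$ copies open, then $\sum_iR^{(i)}\ge k(s-\alpha-4\delta)$. This has probability at most $e^{-3\lambda\delta k}$.

Now return to the original policy in the modified environment. Condition on its history, on $m_1,\dots,m_k$ and on the values of $f$ at the open copies. Then $f$ is uniform among the polynomials with those values. So, while fewer than $(s-2\delta)k$ copies are open, each pull selects the correct prize arm with probability at most $H^{-\delta k}$. Therefore
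$$V^\star/H\le\theta+H^{1-\delta k}+e^{-3\lambda\delta k}=e^{-\Omega(k)} .$$

A sufficiently large constant $k$ proves the first statement. For the second, take $k=\lceil\log^CI\rceil$ with $C>1/\epsilon$. Then $\log M=O(k\log I)$, so $\log^{1-\epsilon}M=o(k)$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Corollary 4.1

Reduce a quantified Boolean formula to an LMAB. In the first case use Theorem 3.7, and in the second use Theorem 3.8 with $\epsilon=c\delta/2$. In both cases there is a known threshold such that no policy exceeds it for a false formula, while a polynomial-size circuit exceeds it by $\Omega(H)$ for a true formula.

Merlin sends a circuit, and Arthur estimates its value by simulating episodes. Hence PSPACE $\subseteq$ MA. Given a polynomial-time learner, Arthur can obtain the circuit himself from simulated episodes, so PSPACE $\subseteq$ BPP. ∎

### C.2 Proof of Theorem 4.2

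The proof is a cut argument of the kind used for read-once branching programs. Take a graph on $n$ vertices, with $n$ even and maximum degree $\Delta$, in which every bisection is crossed by a matching of size at least $\lambda n$. Bounded-degree expanders provide such graphs with constant $\Delta$ and $\lambda>0$.

**The instance.** Let $\Sigma=\{0,1\}^2$. Each vertex $j$ is a variable and forms a block by itself, with $p_j=1/2$. Each edge is a variable with two claims of weight $\omega=1/(16\Delta)$, which state that its two bits are the coins of its endpoints. There are no tests.

Then $T$, $M$ and $A$ are $\Theta(n)$. The plan that pulls every vertex and then reports every edge correctly has score $S_0$.

Use $\mathcal B(H,\theta)$, and take a $cH$-optimal controller with $\mathsf N$ states. By Lemma 3.2, its induced plan satisfies
$$\max\{\mathrm{Sc},0\}\ge S_0-5\zeta T-2cH .$$
Put $\epsilon=\lambda/16$. Choose $H/T$ to be a large constant and $\theta$ a small constant, and then choose $c$ small, so that $5\zeta T+2cH\le\omega\epsilon n/2$.

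Call a run in the null context *good* if $X$ plus the number of false claims is at most $\epsilon n$. By Lemma 3.4 and Markov's inequality, a run is good with probability at least $1/2$.

**The cut.** Let $t^*$ be the first time at which $n/2$ distinct vertices have been pulled. This time exists on good runs. Given the history up to $t^*$, fix a matching of size at least $\lambda n$ between the pulled and the unpulled vertices.

The matching edges that have already been pulled make claims about distinct unseen coins. These claims are false independently with probability $1/2$. If there are at least $\lambda n/2$ such edges, the run is good with conditional probability $e^{-\Omega(n)}$. Hence, with probability at least $1/2-e^{-\Omega(n)}$, the run is good and at least $\lambda n/2$ matching edges are unpulled at time $t^*$. Call this event $E$.

**Predictions.** Let $P$ be the set of vertices that are not pulled after $t^*$ but have an incident edge pulled after $t^*$. For $j\in P$, let $\hat\chi_j$ be the bit that the first such pull reports for $j$.

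On $E$, each unpulled matching edge puts its pulled endpoint in $P$, unless the edge is never pulled or that endpoint is pulled again. Each exception adds to $X$, so
$$|P|\ge\lambda n/2-\epsilon n=7\lambda n/16 .$$
A wrong prediction comes from a false claim or from a repeated pull of an edge, and a repeated pull affects at most two vertices. So on $E$ at most $2\epsilon n\le\frac27|P|$ predictions are wrong.

**Counting.** Generate the run as follows. A uniform vector $\chi^\circ\in\{0,1\}^n$ supplies the coins of the vertices that are first pulled by time $t^*$, and of those that are never pulled. All outcomes and controller choices after $t^*$ use an independent source of randomness. This gives the correct joint law, and $\chi_j=\chi_j^\circ$ for every $j\in P$.

Fix the second source. The pair $(P,\hat\chi)$ is then determined by $t^*$ and the controller's state after step $t^*$, so it has at most $\mathsf NH$ possible values. Consider one such value with $|P|\ge7\lambda n/16$. By Hoeffding's inequality, $\chi^\circ$ agrees with it on at least $5/7$ of $P$ with probability $e^{-\Omega(n)}$. A union bound gives
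$$1/2-e^{-\Omega(n)}\le\mathsf NH\,e^{-\Omega(n)} .$$
Since $H$ and $M$ are $\Theta(n)$, we get $\mathsf N\ge2^{\Omega(M)}$. Decreasing $c$ if necessary completes the proof. ∎
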